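# Exceptional points in the almost sure ranking of families of recursive kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a fixed point, the law of the iterated logarithm ranks Amiri's recursive kernel estimators $f_n^\ell$ in the order of their parameter $\ell$. We determine what happens at all points simultaneously, for both density and regression estimation. Almost surely, every ordering of finitely many members of the family holds on a set of full Hausdorff dimension. We obtain the exact range of the ratio of two error constants, the critical logarithmic gauge of the set where their order is reversed, and the value of $\ell$ that loses least at the worst point.

**Key words:** Recursive kernel estimators, Law of the iterated logarithm, Exceptional points, Hausdorff measure.

**Contents**

1. Introduction
2. Density estimation
3. Regression estimation
4. Proofs
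5. Examples
6. Appendix

## 1. Introduction

This paper concerns the comparison of recursive kernel estimators along one sequence of i.i.d. observations. Amiri (2010) studies a family $(f_n^\ell)_{0\le\ell\le1}$ which joins the estimator of Deheuvels ($\ell=0$) to that of Wolverton and Wagner ($\ell=1$). He calls one member preferable to another when its almost sure error constant is smaller, and his Corollary 2.3 states that the smaller $\ell$ is preferable. The null set in this statement depends on the point of estimation, whereas one sample produces the whole curve. We therefore ask: *along a single sample, does the ranking hold at every point, and if not, which rankings occur and on how large a set?*

Laws of the iterated logarithm for recursive estimators go back to Deheuvels (1974) and Wegman and Davies (1979). Mokkadem, Pelletier and Slaoui (2009) obtained the limit set for general weights, and Huang, Chen and Wu (2014) treated time series. These laws concern a point chosen in advance.

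Exceptional points are classical for Brownian motion. Kahane (1974) found its slow points; see Khoshnevisan and Lee (2026) for recent developments. Orey and Taylor (1974) studied its fast points, and used logarithmic gauges to measure the set where the iterated logarithm is exceeded by a finite factor. Theirs is the closest precedent for our Theorem 2.3. Deheuvels and Mason (1995) treated exceptional oscillations of empirical processes. Our question requires prescribing, at the same point, the exact upper limits of a continuum of dependent sequences, and most prescriptions are impossible.

We identify the possible ones. Up to an additive constant, the error constants, viewed as functions of $\ell$, are exactly the Lipschitz semiconvex functions. Thus no finite ordering is excluded, although the ratio of any two constants obeys sharp bounds. The proofs borrow the cluster sets of Strassen (1964), the martingale measures of Kahane (1987), and the idea of controlling such measures on all dyadic cubes at once from Shmerkin and Suomala (2018).

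Sections 2 and 3 state the results for density and regression. Section 4 proves them, Section 5 gives numerical values, and the Appendix contains the Gaussian estimates.

## 2. Density estimation

### 2.1. Notation and assumptions

Let $X_1,X_2,\dots$ be i.i.d. in $\mathbb R^d$ with density $f$, and let $D=\{f>0\}$. With $K_i(x)=K((x-X_i)/h_i)$, the family is
$$f_n^\ell(x)=\Big(\sum_{i\le n}h_i^{d(1-\ell)}\Big)^{-1}\sum_{i\le n}h_i^{-d\ell}K_i(x),\qquad \ell\in[0,1].$$

**Assumption $\mathcal K$.** $K$ is a bounded, symmetric, Lipschitz probability density with finite second moments, and $|v|^dK(v)\to0$ as $|v|\to\infty$.

**Assumption $\mathcal H$.** $h_n=c_nn^{-\nu}$, where $c_n\downarrow c>0$ and $\frac1{d+4}\le\nu<\frac1d$.

**Assumption $\mathcal P$.** $f$ is $C^2$ with bounded second derivatives.

Apart from the Lipschitz condition and the range of $\nu$, these are the assumptions of Amiri's corollary. The bound $\nu\ge1/(d+4)$ makes the bias negligible, which is in general false for smaller $\nu$. For errors centred at their expectation, our proofs apply to all $0<\nu<1/d$.

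The *profile* at $x\in D$ is the function
$$L_x(\ell)=\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{2\ln\ln n}}\;\frac{|f_n^\ell(x)-f(x)|}{\sigma(x)},\qquad \sigma(x)=\|K\|_2\sqrt{f(x)}.$$
As in the proof of Amiri's corollary, $\ell_1$ is preferable to $\ell_2$ at $x$ when $L_x(\ell_1)<L_x(\ell_2)$. Put
$$p=\frac{1-\nu d}2,\qquad b(\ell)=p+\nu d\ell,\qquad a(\ell)=b(\ell)+p .$$
For fixed $x$ and $\ell$, the profile is almost surely equal to
$$L^\circ(\ell)=a(\ell)/\sqrt{2b(\ell)},$$
which is strictly increasing in $\ell$.

For $u\in L^2(\mathbb R)$ define
$$Z_\ell u(t)=a(\ell)\int_{-\infty}^te^{-b(\ell)(t-s)}u(s)\,ds,\qquad N_u(\ell)=\sup_{t\in\mathbb R}|Z_\ell u(t)|.$$
Let $\mathcal C$ be the closure of $\{N_u:u\in L^2(\mathbb R)\}$ in $C[0,1]$. It is a deterministic cone which depends only on $\nu d$.

For $\lambda\ge1$ let $\mathcal S_\lambda=\{u:\|u\|_2^2\le\lambda\}$, and let
$$\mathcal C_\lambda=\Big\{\sup_{u\in\mathcal U}N_u:\ \mathcal S_1\subset\mathcal U\subset\mathcal S_\lambda\Big\}.$$
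By the Cauchy–Schwarz inequality, $\mathcal C_1=\{L^\circ\}$.

For $\theta\ge0$, $\Lambda_\theta$ denotes the Hausdorff measure with gauge $\varrho^d(\ln(1/\varrho))^\theta$. The letter $O$ denotes an arbitrary nonempty open subset of $D$.

### 2.2. Main results

Assumptions $\mathcal K,\mathcal H,\mathcal P$ are in force. All the statements below hold on one event of probability one, simultaneously for all $O$ and all the parameters they contain.

**Theorem 2.1.**

(a) *For every $x\in D$, either $L_x\in\mathcal C$ or $L_x\equiv\infty$.*

(b) *For every $L\in\mathcal C$, and for $L\equiv\infty$, the set $\{x\in O:L_x=L\}$ has Hausdorff dimension $d$.*

Let $O^*$ be the set of $x\in O$ whose profile is positive and finite. A function $\psi$ is *semiconvex* if $\psi(\ell)+C\ell^2$ is convex for some $C$.

**Corollary 2.2.**

(a) *A function $\psi:[0,1]\to\mathbb R$ differs by a constant from $L_x$ for some $x\in O^*$ if and only if it is Lipschitz and semiconvex.*

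(b) *For $\ell_1<\ell_2$ and $k=b(\ell_2)/b(\ell_1)$,*
$$\Big\{\frac{L_x(\ell_1)}{L_x(\ell_2)}:x\in O^*\Big\}=\frac{a(\ell_1)}{a(\ell_2)}\Big[\frac k{2k-1},\,k\Big].$$

(c) *The worst relative loss $\sup_{x\in O^*}L_x(\ell)/\min_{\ell'}L_x(\ell')$ has the unique minimizer*
$$\ell^*=\frac{1-\nu d}4,\quad\text{where it equals}\quad\frac{(1+\nu d)(4+\nu d)}{2(2+\nu d)}.$$

By (a) and Theorem 2.1(b), every ordering of finitely many members of the family, with or without ties, holds on a dense set of dimension $d$. Likewise, every nonempty closed subset of $[0,1]$ is the exact set of best parameters on such a set, since it is the zero set of a smooth nonnegative function.

Dimension does not distinguish between these sets, but the measures $\Lambda_\theta$ do.

**Theorem 2.3.**

(a) *$L_x\in\mathcal C_{1+\theta}$ for $\Lambda_\theta$-almost every $x\in D$.*

(b) *If $1\le\lambda<1+\theta$ and $L\in\mathcal C_\lambda$, then $\Lambda_\theta\{x\in O:L_x=L\}=\infty$.*

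For reversals, the resulting variational problem has an explicit solution.

**Corollary 2.4.** *Let $\ell_1<\ell_2$, $k=b(\ell_2)/b(\ell_1)$ and $y_0=\frac{k(k+3)}{2(k+1)}$. Define*
$$\Theta(y)=\begin{cases}\dfrac{y^2}k-1,&\sqrt k\le y\le\frac{k+1}2,\\[2mm]\dfrac{((k+1)y-2k)^2}{k(k-1)^2},&\frac{k+1}2\le y\le y_0,\\[2mm]\dfrac k4+\dfrac k2\ln\dfrac{k-y_0}{k-y},&y_0\le y<k.\end{cases}$$
*For $\sqrt k\le y<k$,*
$$\Lambda_\theta\Big\{x\in O:\frac{L_x(\ell_1)}{a(\ell_1)}>y\,\frac{L_x(\ell_2)}{a(\ell_2)}\Big\}=\begin{cases}0,&\theta\le\Theta(y),\\ \infty,&\theta>\Theta(y).\end{cases}$$

The set where Amiri's ranking is reversed corresponds to $y=a(\ell_2)/a(\ell_1)$, which lies in $[\frac{k+1}2,k)$.

## 3. Regression estimation

### 3.1. Notation and assumptions

Let $(X_i,Y_i)$ be i.i.d. and let $m$ be a real Borel function. Denote by $r(x)$ and $V(x)$ the conditional mean and variance of $m(Y_1)$ given $X_1=x$, and put $\varphi=rf$. The estimators are $r_n^\ell=\varphi_n^\ell/f_n^\ell$, where $\varphi_n^\ell$ is obtained from $f_n^\ell$ on replacing $K_i(x)$ by $m(Y_i)K_i(x)$.

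**Assumption $\mathcal R$.**

(i) $\varphi$ is $C^2$ with bounded second derivatives.

(ii) $E(m(Y_1)^2\mid X_1=\cdot)f(\cdot)$ is locally Lipschitz.

(iii) $m(Y_1)$ has moments of all orders.

### 3.2. Main result

**Theorem 3.1.** *Under $\mathcal K,\mathcal H,\mathcal P,\mathcal R$, all the results of Section 2.2 hold with $D=\{f>0,\ V>0\}$ and*
$$L_x(\ell)=\limsup_{n\to\infty}\sqrt{\frac{nh_n^d}{2\ln\ln n}}\;\frac{\sqrt{f(x)}\,|r_n^\ell(x)-r(x)|}{\|K\|_2\sqrt{V(x)}}.$$

## 4. Proofs

It suffices to work in one closed cube $Q_0\subset D$, because countably many such cubes cover $D$ and every $O$ contains one of them. Constants $C$ may change from line to line.

### 4.1. Proof of Theorem 2.1

**Reduction to one random walk.** Put
$$\zeta_i(x)=\frac{K_i(x)-EK_i(x)}{\sigma(x)\sqrt{ih_i^d}}.$$
These random functions are independent and centred. For some $\gamma\in(0,1)$, uniformly on $Q_0$:

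- **(P1)** $|E\zeta_i(x)^2-1/i|+E|\zeta_i(x)|^3+E\zeta_i(x)^4\le Ci^{-1-\gamma}$.
- **(P2)** $|E\zeta_i(x)\zeta_i(x')|\le Ci^{-1-\gamma}$ whenever $|x-x'|\ge i^{-\nu/2}$.
- **(P3)** Almost surely, the Lipschitz constant of $\zeta_i$ is $O(i^C)$.

Indeed, Taylor's formula gives $EK_i(x)=h_i^d(f(x)+O(h_i^2))$ and $EK_i(x)^2=h_i^d(\sigma(x)^2+O(h_i^2))$. Since $K$ is bounded and $ih_i^d\ge c^di^{2p}$, (P1) follows. If $|x-x'|\ge i^{-\nu/2}$, then $X_i$ is at distance at least $i^{-\nu/2}/2$ from one of the two points. The decay of $K$ gives
$$K_i(x)K_i(x')\le Ci^{-\nu d/2}\big(K_i(x)+K_i(x')\big),\tag{4.1}$$
which yields (P2). Finally, (P3) holds because $K$ is Lipschitz and $1/\sigma$ is Lipschitz on $Q_0$.

Set $S_x(\ln n)=\sum_{i=2}^n\zeta_i(x)$ and interpolate linearly. Put $\kappa(t)=\sqrt{2\ln\max(t,e)}$. For a continuous $g$ with $g(0)=0$, write
$$Z_\ell[g](t)=a(\ell)\int_0^te^{-b(\ell)(t-s)}\,dg(s),$$
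the integral being defined by parts. We claim that, for every $x$ and $\ell$,
$$L_x(\ell)=\limsup_{t\to\infty}|Z_\ell[S_x](t)|/\kappa(t).\tag{4.2}$$

Write $a=a(\ell)$ and $b=b(\ell)$. We have $\sum_{i\le n}h_i^{d(1-\ell)}\sim nh_n^{d(1-\ell)}/a$. Since $p\le2\nu$,
$$\sqrt{nh_n^d}\,|Ef_n^\ell(x)-f(x)|\le Cn^{-b}\sum_{i\le n}i^{b-1+p-2\nu}\le C.$$
Hence both $\sqrt{nh_n^d}(f_n^\ell(x)-f(x))/\sigma(x)$ and $Z_\ell[S_x](\ln n)$ have the form
$$(a+o(1))\,n^{-b}\sum_{i=2}^n\omega_ii^b\zeta_i(x)+O(1),\tag{4.3}$$
with positive weights $\omega_i$ tending monotonically to $1$. The weights are respectively $(c_i/c)^{d(1/2-\ell)}$ and $(1-e^{-b\Delta_i})/(b\Delta_i)$, where $\Delta_i=\ln\frac i{i-1}$.

If the sums without the $\omega_i$ are $O(n^b\kappa(\ln n))$, Abel summation shows that inserting the $\omega_i$ changes them by $o(n^b\kappa(\ln n))$. The converse follows by using $1/\omega_i$. Thus the weights do not affect the upper limit, finite or not. As $Z_\ell[S_x]$ is monotone on each $[\ln(n-1),\ln n]$, (4.2) follows.

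**The deterministic constraints.** Let $E_T$ be the space of continuous functions on $[0,T]$ vanishing at $0$, with the supremum norm. For $g\in E_T$ put $N[g](\ell)=\max_{[0,T]}|Z_\ell[g]|$. Integration by parts gives
$$N[g]\le2\|g\|_\infty,\qquad |Z_\ell[g](t)|\le C\sum_{0\le j<t}e^{-p(t-j)}\operatorname{osc}\big(g,[j,j+1]\cap[0,t]\big).\tag{4.4}$$
Let $z_\ell$ denote either $Z_\ell u/a(\ell)$, or $Z_\ell[g]/a(\ell)$ extended by $0$ to negative times. Fubini's theorem gives the usual resolvent identity
$$z_\ell(t)=z_{\ell'}(t)+\big(b(\ell')-b(\ell)\big)\int_0^\infty e^{-b(\ell)s}z_{\ell'}(t-s)\,ds.\tag{4.5}$$

**Lemma 4.1.**

(i) *Each $L\in\mathcal C$ is $CL(0)$-Lipschitz, and $L(\ell)+CL(0)\ell^2$ is convex. Here $C$ depends only on $\nu d$.*

(ii) *$\mathcal C$ contains the finite-valued pointwise limits and upper envelopes of its members. It also contains every $N[g]$, $g\in E_T$.*

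(iii) *For $g$ continuous on $[0,\infty)$, the function $\ell\mapsto\limsup_t|Z_\ell[g](t)|/\kappa(t)$ belongs to $\mathcal C$ or is identically infinite.*

*Proof.* (i) By (4.5) with $\ell'=0$, the first two derivatives of $\ell\mapsto\pm Z_\ell u(t)$ are bounded by $CN_u(0)$. Take suprema and limits.

(ii) By (i), pointwise convergence to a finite limit is uniform. Since $Z_\ell u$ vanishes at $\pm\infty$,
$$N_{u+v(\cdot-R)}\to\max(N_u,N_v)\qquad(R\to\infty).$$
By equicontinuity, a finite-valued envelope is a limit of finite maxima. If $g$ is smooth, then $N[g]=N_u$ with $u=g'1_{[0,T]}$. The case of general $g$ follows from (4.4).

(iii) If the upper limit is finite for one $\ell$, then (4.5) gives $|Z_\ell[g](t)|\le C\kappa(t)$ for all $\ell$ and $t$. Let $\chi_T$ equal $0$ before $T$ and $1$ after $2T$, and be linear in between. Put $\chi=\chi_T/\kappa$ and $w(t)=\int_0^t\chi\,dg$. Since $|\chi'|\le C/(T\kappa)$,
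$$Z_\ell[w](t)=\chi(t)Z_\ell[g](t)-\int_0^te^{-b(\ell)(t-s)}\chi'(s)Z_\ell[g](s)\,ds=\chi(t)Z_\ell[g](t)+O(1/T).$$
By (ii), $\ell\mapsto\sup_t|Z_\ell[w](t)|$ belongs to $\mathcal C$. As $T\to\infty$, it converges to the upper limit in question. ∎

Part (a) of the theorem follows from (4.2) and (iii).

**Construction of exceptional points.** For $N\in\mathcal C$ and $\varepsilon>0$, define
$$F_T(N,\varepsilon)=\Big\{g\in E_T:\ \big\|N[g]/\kappa(T)-N\big\|_\infty\le\varepsilon,\ \ \sup_\ell|Z_\ell[g](T)|\le\varepsilon\kappa(T)\Big\}.$$
Let $\xi_T(x)=S_x(T+\cdot)-S_x(T)\in E_T$ and $T_j=2^j\ln2$. The numbers $e^{T_j}$ are integers. So the random fields $\xi_{T_j}$ use disjoint sets of observations and are independent.

Fix a dense sequence $(u_i)$ in $L^2(\mathbb R)$ consisting of compactly supported functions, and let $W$ be a Brownian motion. By Lemma 6.3, we can choose integers $i_j\le j$ increasing to infinity so slowly that the numbers
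$$q_j(N)=P\big(W\in F_{T_j}(N,1/i_j)\big)$$
satisfy, for large $j$ and all $i\le i_j$,
$$\begin{aligned}q_j(N_{u_i})&\ge e^{-T_j/i_j},\qquad q_j(L^\circ)\ge1-1/i_j,\\ q_j(L^\circ\vee N_{u_i})&\ge T_j^{-(\|u_i\|_2^2-1)_+-1/i_j}\ge e^{-T_j/i_j}.\end{aligned}\tag{4.6}$$
Let $\mathcal L_j$ be the list of the at most $3j$ functions appearing in (4.6).

**Lemma 4.2.** *There is a constant $A$ such that the following holds almost surely. For every sequence $N_j\in\mathcal L_j$, there are an index $j_0$ and a nonzero measure $\mu$, carried by $\{x\in Q_0:L_x=\limsup_jN_j\}$, such that for all $x$ and small $\varrho$,*
$$\mu(B(x,\varrho))\le C\varrho^d\prod_{j\ge j_0,\ T_j\le A\ln(1/\varrho)}q_j(N_j)^{-1}.\tag{4.7}$$

*Proof.* Put $F_j=F_{T_j}(N_j,1/i_j)$ and $\chi_j(x)=(1-\operatorname{dist}(\xi_{T_j}(x),F_j))_+$. By Lemma 6.2(a) and (4.6),
$$E\chi_j(x)\ge q_j(N_j)/(1+2^{-j})$$
for all $j$ beyond a deterministic index. For $j_0$ beyond this index, set
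$$M_j(x)=\prod_{i=j_0}^j\frac{\chi_i(x)}{E\chi_i(x)},\qquad \mu_j(dx)=1_{Q_0}(x)M_j(x)\,dx,$$
with $M_{j_0-1}=1$. Then
$$M_j\le C\prod_{i=j_0}^jq_i(N_i)^{-1}\le e^{o(T_j)},$$
uniformly over all choices.

Let $Q$ be a dyadic subcube of $Q_0$. By independence of the blocks,
$$E\big(\mu_j(Q)-\mu_{j-1}(Q)\big)^2\le e^{o(T_j)}\iint_{Q_0^2}\big|\operatorname{Cov}(\chi_j(x),\chi_j(x'))\big|\,dx\,dx'.$$
Lemma 6.2(b) applies outside a set of pairs of measure at most $Ce^{-\nu dT_j/2}$. So, for some $\eta>0$ and large $j$, the right side is at most $e^{-4\eta T_j}$.

Call $Q$ *$j$-large* if its volume satisfies $|Q|\ge e^{-\eta T_j}$. There are at most $Ce^{\eta T_j}$ such cubes, and at most $j(3j)^j$ choices of $(j_0,N_{j_0},\dots,N_j)$. By Chebyshev's inequality, the probability that
$$|\mu_j(Q)-\mu_{j-1}(Q)|\le2^{-j}|Q|\tag{4.8}$$
fails for some choice and some $j$-large cube is at most $Cj(12j)^je^{-\eta T_j}$. This is summable. Almost surely, we can therefore fix $j_0\ge2$ such that $Q_0$ is $j_0$-large and (4.8) holds for all $j\ge j_0$, all choices and all $j$-large cubes.

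It follows that $\frac12|Q_0|\le\mu_j(Q_0)\le\frac32|Q_0|$, so $(\mu_j)$ has a nonzero weak limit point $\mu$. If $j(Q)\ge j_0$ is the first index at which $Q$ is large, then
$$\mu_j(Q)\le|Q|\big(1+\sup M_{j(Q)-1}\big)\qquad(j\ge j(Q)).$$
Covering an open ball by boundedly many dyadic cubes of comparable size gives (4.7).

Every $x$ in the support of $\mu$ satisfies $\operatorname{dist}(\xi_{T_j}(x),F_j)\le1$ for all $j\ge j_0$. For $0\le s\le T_j$,
$$Z_\ell[S_x](T_j+s)=e^{-b(\ell)s}Z_\ell[S_x](T_j)+Z_\ell[\xi_{T_j}(x)](s).$$
Taking $s=T_j$ and using (4.4) and the endpoint condition in $F_j$, we get $Z_\ell[S_x](T_j)=o(\kappa(T_j))$. Since $\kappa(2T)\sim\kappa(T)$, (4.2) now yields
$$L_x=\limsup_jN[\xi_{T_j}(x)]/\kappa(T_j)=\limsup_jN_j.\qquad∎$$

Let $L\in\mathcal C$ or $L\equiv\infty$. The map $u\mapsto N_u$ is continuous, so some sequence of functions $N_{u_i}$ tends to $L$. Repeating its terms as necessary, we obtain $N_j\in\mathcal L_j$ with $N_j\to L$. By (4.6) and (4.7), $\mu(B(x,\varrho))\le\varrho^{d-o(1)}$. The mass distribution principle proves (b). ∎

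### 4.2. Proof of Corollary 2.2

By (4.5), a nonzero member of $\mathcal C$ is positive everywhere. By Theorem 2.1, the profiles of points of $O^*$ are therefore exactly the members of $\mathcal C\setminus\{0\}$.

(a) Necessity is Lemma 4.1(i). For sufficiency, take $u(t)=(1-|t|/R)_+\cos\omega t$ with $\omega>0$. Integration by parts gives
$$Z_\ell u(t)=a(\ell)\,(1-|t|/R)_+\operatorname{Re}\frac{e^{\mathrm i\omega t}}{b(\ell)+\mathrm i\omega}+O(1/R).$$
Letting $R\to\infty$ and rescaling, we find that
$$\frac{a(\cdot)}{\sqrt{\alpha\,b(\cdot)^2+\beta}}\in\mathcal C\qquad\text{for all }\alpha,\beta>0.\tag{4.9}$$

Use $s=b(\ell)^2$ as the variable. The function $\psi$ remains Lipschitz and semiconvex in $s$. Put
$$\Phi_\varepsilon(s)=(\sqrt s+p)^2(1+\varepsilon\psi)^{-2}.$$
Then $\Phi_\varepsilon$ and its one-sided derivatives are within $O(\varepsilon)$ of those of $\Phi_0$. In the sense of distributions,
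$$\Phi_\varepsilon''\le\Phi_0''+C\varepsilon=-\frac p{2s^{3/2}}+C\varepsilon.$$
The tangents to $\Phi_0$ have slope $1+p/\sqrt s>1$ and intercept $p\sqrt s+p^2>p^2$. For small $\varepsilon>0$, the function $\Phi_\varepsilon$ is thus concave, and is an infimum of lines $\alpha s+\beta$ with $\alpha,\beta>0$.

Consequently $1+\varepsilon\psi=a/\sqrt{\Phi_\varepsilon}$ is an upper envelope of functions (4.9). By Lemma 4.1(ii), $\varepsilon^{-1}+\psi\in\mathcal C$.

(b) Identity (4.5) gives
$$\|z_{\ell_1}\|_\infty\le k\|z_{\ell_2}\|_\infty,\qquad\|z_{\ell_2}\|_\infty\le(2-1/k)\|z_{\ell_1}\|_\infty .$$
Any compactly supported Lipschitz function $z$ can serve as $z_\ell$, with $u=z'+b(\ell)z$. Among such functions with values in $[-1,1]$, the first bound is approached when $z_{\ell_2}=1$ on a long interval. The second is approached when $z_{\ell_1}=-1$ on a long interval and then rises quickly to $1$.

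By Lemma 4.1(i) and the Arzelà–Ascoli theorem, the two bounds are attained by some $L,L'\in\mathcal C\setminus\{0\}$. The functions $\max(sL,(1-s)L')$, $0\le s\le1$, give all intermediate ratios.

(c) By (b), $\sup_xL_x(\ell)/L_x(\ell')$ equals
$$\frac{a(\ell)}{b(\ell)}\cdot\frac{b(\ell')}{a(\ell')}\quad(\ell'\ge\ell),\qquad\frac{a(\ell)}{b(\ell)}\cdot\frac{2b(\ell)-b(\ell')}{a(\ell')}\quad(\ell'\le\ell).$$
These expressions are largest at $\ell'=1$ and $\ell'=0$ respectively. With $b=b(\ell)$, the worst loss is therefore
$$\max\Big\{(1-p)\Big(1+\frac pb\Big),\ \frac{2b+p-p^2/b}{2p}\Big\}.$$
The first term decreases strictly in $b$ and the second increases strictly. They agree at $b=p(3-2p)/2$, that is, at $\ell=p/2$. Substitution gives the stated value. ∎

### 4.3. Proof of Theorem 2.3

(a) We begin with a covering statement. Let $G_T\subset E_T$, $T\in\mathbb N$, and put $\pi_T=P(\operatorname{dist}(W,G_T)\le2)$. Then
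$$\sum_TT^\theta\pi_T<\infty\ \Longrightarrow\ \Lambda_\theta\{x\in Q_0:\xi_T(x)\in G_T\text{ infinitely often}\}=0\quad\text{a.s.}\tag{4.10}$$

To see this, cut $Q_0$ into equal cubes of diameter between $\frac12e^{-A'T}$ and $e^{-A'T}$, with $A'$ as in Lemma 6.2(c). Retain a cube if $\operatorname{dist}(\xi_T,G_T)\le1$ at its centre. Almost surely, for large $T$, the retained cubes cover $\{x:\xi_T(x)\in G_T\}$. By Lemma 6.2(a), each cube is retained with probability at most $\pi_T+e^{-\delta T}$. The expected sum of the gauges of the retained cubes is thus at most $CT^\theta(\pi_T+e^{-\delta T})$. This is summable, which proves (4.10).

Let $\mathcal B_{\lambda,R}=\{g\in E_R:\int_0^Rg'^2\le\lambda\}$, for $R\in\mathbb N$. We apply (4.10) twice, estimating $\pi_T$ by Theorem 6.1(a).

*First application.* Let $\lambda>1+\theta$. Let $G_T$ consist of the paths whose restriction to $[0,R]$, divided by $\kappa(T)$, is at distance at least $\varepsilon$ from $\mathcal B_{\lambda,R}$. Then $\pi_T\le T^{-\lambda+o(1)}$.

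*Second application.* Let $g\in\mathcal B_{\lambda,R}$ with $\lambda<1$. Let $G_T$ consist of the paths $w$ for which all the $\lfloor T/R\rfloor$ functions
$$\big(w(jR+\cdot)-w(jR)\big)/\kappa(T)\in E_R$$
are at distance at least $\varepsilon$ from $g$. By independence of increments, $\pi_T\le\exp(-T^{1-\lambda-o(1)})$.

Use rational $\theta,\lambda,\varepsilon$, all $R$, and countable dense sets of $g$. Since $\Lambda_\theta$ increases with $\theta$, we obtain the following for every real $\theta\ge0$ and $\Lambda_\theta$-almost every $x$. The sequence
$$s\mapsto\frac{S_x(T+s)-S_x(T)}{\kappa(T)},\qquad T\in\mathbb N,$$
with $S_x=0$ on $(-\infty,0)$, is relatively compact for locally uniform convergence on $\mathbb R$. Its limit points are the primitives of the members of a set $\mathcal U$ with $\mathcal S_1\subset\mathcal U\subset\mathcal S_{1+\theta}$.

In particular, $\operatorname{osc}(S_x,[j,j+1])=O(\kappa(j))$, so (4.4) controls the contribution of the remote past. Along a subsequence with limit derivative $u$, we therefore have
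$$Z_\ell[S_x](T+s)/\kappa(T)\to Z_\ell u(s)$$
locally uniformly in $s$. By (4.2), $L_x=\sup_{u\in\mathcal U}N_u\in\mathcal C_{1+\theta}$.

(b) Write $L=\sup_{u\in\mathcal U}N_u$ with $\mathcal S_1\subset\mathcal U\subset\mathcal S_\lambda$. Take a sequence in $\mathcal U$ which visits each member of a countable dense subset infinitely often. Approximate it, with errors tending to $0$, by a sequence $(v_n)$ drawn from the $u_i$. Then
$$\limsup_nN_{v_n}=L,\qquad\limsup_n\|v_n\|_2^2\le\lambda.$$

Choose $j_n$ so large that $L^\circ\vee N_{v_n}\in\mathcal L_{j_n}$ and $j_n\ge n(j_1+\dots+j_{n-1})$. Put $N_{j_n}=L^\circ\vee N_{v_n}$, and $N_j=L^\circ$ for all other $j$. Then $\limsup_jN_j=L$, and (4.6) gives
$$\prod_{i=j_0}^jq_i(N_i)^{-1}\le2^{j(\lambda-1+o(1))}.$$
Lemma 4.2 provides a nonzero measure on $\{x:L_x=L\}$ with
$$\mu(B(x,\varrho))\le\varrho^d(\ln(1/\varrho))^{\lambda-1+o(1)}.$$
This is uniformly negligible compared with the gauge of $\Lambda_\theta$. By the mass distribution principle, the set has infinite $\Lambda_\theta$-measure. ∎

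### 4.4. Proof of Corollary 2.4

An isometric rescaling of $u$ turns the rates $b(\ell_1),b(\ell_2)$ into $1,k$, and multiplies both suprema by the same constant. We may thus work with
$$z_1(t)=\int_{-\infty}^te^{-(t-s)}u(s)\,ds,\qquad z_2(t)=\int_{-\infty}^te^{-k(t-s)}u(s)\,ds.$$
Their suprema over $\mathcal S_1$ are $1/\sqrt2$ and $1/\sqrt{2k}$. We claim that
$$\min\{\|u\|_2^2:\ z_1(0)\ge y,\ \|z_2\|_\infty\le1\}=2k(1+\Theta(y)),\tag{4.11}$$
and that a minimizer $u^*$ has $\|z_1^*\|_\infty=y$.

Suppose that a feasible $u^*$ vanishes on $(0,\infty)$, has $z_1^*(0)=y$, and satisfies
$$u^*(-s)=\alpha e^{-s}-\int_{[0,s]}e^{-k(s-v)}\,\pi(dv),\qquad s\ge0,\tag{4.12}$$
where $\alpha\ge0$ and $\pi$ is a finite positive measure on $\{v:z_2^*(-v)=1\}$. Then every feasible $u$ satisfies
$$\langle u,u^*\rangle=\alpha z_1(0)-\int z_2(-v)\,\pi(dv)\ge\alpha y-\pi([0,\infty))=\|u^*\|_2^2,$$
so $u^*$ is a minimizer.

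We specify $u^*$ through $w(s)=z_2^*(-s)$, using $u^*(-s)=kw(s)-w'(s)$.

*Case 1: $\sqrt k\le y\le(k+1)/2$.* Take $w(s)=2ye^{-s}/(k+1)$. Then (4.12) holds with $\alpha=2y$ and $\pi=0$, and $\|u^*\|_2^2=2y^2$.

*Case 2: $(k+1)/2\le y\le y_0$.* Take $w(s)=(1+B)e^{-s}-Be^{-ks}$, where $B\in[0,1/(k-1)]$ is determined by
$$(k+1)y-2k=\tfrac12(k-1)^2(1+B).$$
Then $z_1^*(0)=y$, and (4.12) holds with $\alpha=(k+1)(1+B)$ and $\pi=2kB\delta_0$. Hence
$$\|u^*\|_2^2=\alpha y-2kB=2k+\tfrac12(k-1)^2(1+B)^2.$$

*Case 3: $y_0\le y<k$.* Let $\tau=\ln\frac{k-y_0}{k-y}$. Take $w=1$ on $[0,\tau]$, followed by the function of Case 2 with $B=1/(k-1)$, translated by $\tau$. On $[-\tau,0]$ we have $u^*=k$, so
$$z_1^*(0)=k-(k-y_0)e^{-\tau}=y,\qquad\|u^*\|_2^2=2k+k^2/2+k^2\tau.$$
The function $u^*$ is continuous at $-\tau$, and (4.12) holds with
$$\alpha=\frac{k(k+1)}{k-1}e^\tau,\qquad\pi(dv)=(\alpha-k)\delta_0(dv)+\big(k(k+1)e^{\tau-v}-k^2\big)1_{(0,\tau)}(v)\,dv.$$

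In all three cases, $w$ is nonincreasing with values in $[0,1]$. By (4.5), $z_1^*$ is nonnegative and nondecreasing on $(-\infty,0]$. Both $z_1^*$ and $z_2^*$ decay after time $0$. This proves the claim.

The function $\Theta$ is continuous and strictly increasing. Suppose that a member of $\mathcal C_{1+\theta}$, generated by $\mathcal U$, satisfies the inequality in the corollary. Put $M=\sup_{\mathcal U}\|z_2\|_\infty\ge1/\sqrt{2k}$. Up to a translation and a sign, some $u\in\mathcal U$ has $z_1(0)\ge y'M$ with $y<y'<k$. By (4.11),
$$1+\theta\ge2kM^2(1+\Theta(y'))>1+\Theta(y).$$
Theorem 2.3(a) now gives measure zero for $\theta\le\Theta(y)$.

If $\theta>\Theta(y)$, choose $y'>y$ with $\Theta(y')<\theta$, and let $u^*$ be the minimizer for $y'$. The set $\mathcal U=\mathcal S_1\cup\{u^*/\sqrt{2k}\}$ lies in $\mathcal S_{1+\Theta(y')}$, and its two suprema are $y'/\sqrt{2k}$ and $1/\sqrt{2k}$. Theorem 2.3(b) gives infinite measure. ∎

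### 4.5. Proof of Theorem 3.1

The preceding proofs use the sample only through independence, (P1)–(P3) and (4.2). Put $\eta_i(x)=m(Y_i)-r(x)$, $\tilde\sigma=\|K\|_2\sqrt{fV}$ and
$$\tilde\zeta_i(x)=\frac{\eta_i(x)K_i(x)-E[\eta_i(x)K_i(x)]}{\tilde\sigma(x)\sqrt{ih_i^d}}.$$

The function $E(\eta_1(x)^2\mid X_1=\cdot)f(\cdot)$ is integrable and is Lipschitz near $Q_0$, uniformly in $x\in Q_0$. When $X_i$ lies outside a fixed neighbourhood of $Q_0$, we have $K_i(x)^2\le Ch_i^{2d}$. Hence
$$E[\eta_i(x)^2K_i(x)^2]=h_i^d\big(\tilde\sigma(x)^2+O(h_i)\big).$$
By $\mathcal R$(iii) and Hölder's inequality, for all $q,\varepsilon>0$,
$$E[(1+|m(Y_i)|)^qK_i(x)]\le C_{q,\varepsilon}h_i^di^\varepsilon.$$
These estimates and (4.1) give (P1) and (P2) for $\tilde\zeta_i$. Property (P3) holds because, almost surely, $|m(Y_i)|\le i$ for large $i$.

By $\mathcal P$ and $\mathcal R$(i), the argument for (4.2) applies to $(\varphi_n^\ell-rf_n^\ell)/\tilde\sigma$. Since $r_n^\ell-r=(\varphi_n^\ell-rf_n^\ell)/f_n^\ell$, it remains to check that $f_n^\ell(x)\to f(x)$ for all $x$ and $\ell$ simultaneously.

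For the density walk, Bernstein's inequality gives $P(|S_x(\ln n)|>\ln^2n)\le2e^{-(\ln n)^2/C}$. Using a grid of polynomial size and (P3), we get $\sup_{Q_0}|S_x(\ln n)|=O(\ln^2n)$ almost surely. Abel summation in (4.3) then gives $f_n^\ell(x)-f(x)=O(n^{-p}\ln^2n)$ for all $x$ and $\ell$. ∎

## 5. Examples

Compare the two ends of the family, and put $\alpha=\nu d$. At a fixed point, $L_x(0)/L_x(1)=\sqrt{1-\alpha^2}$ almost surely. Over all points of $O^*$, this ratio fills the interval
$$\Big[\frac{1-\alpha^2}{1+3\alpha},\ 1+\alpha\Big].$$
The set where $\ell=1$ is preferable to $\ell=0$ is $\Lambda_\theta$-null exactly when $\theta\le\alpha^2/(1-\alpha^2)$.

For the usual exponent $\nu=1/(d+4)$, we have $\ell^*=1/(d+4)$. Table 1 applies to both density and regression.

| $d$ | Ratio at a fixed point | Range of the ratio | Critical $\theta$ | $\ell^*$ | Worst loss of $\ell^*$ |
|---|---|---|---|---|---|
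| 1 | 0.980 | $[3/5,\ 6/5]$ | $1/24$ | $1/5$ | $63/55$ |
| 2 | 0.943 | $[4/9,\ 4/3]$ | $1/8$ | $1/6$ | $26/21$ |
| 4 | 0.866 | $[3/10,\ 3/2]$ | $1/3$ | $1/8$ | $27/20$ |

Table 1: Constants for $\nu=1/(d+4)$.

On the line, the reversal set is Lebesgue-null, yet it has infinite measure for the gauge $\varrho(\ln(1/\varrho))^{0.05}$. For the five values $\ell=0,\frac14,\frac12,\frac34,1$ simulated by Amiri (2010), each of the 120 strict rankings holds on a set of dimension one in every open interval of $D$.

## 6. Appendix

We use two classical results on Brownian motion. For the first, see Dembo and Zeitouni (1998, Theorem 5.2.3).

**Theorem 6.1.** *For $g\in E_R$, let $I(g)=\int_0^Rg'^2$, with $I(g)=\infty$ if $g$ is not absolutely continuous.*

(a) (Schilder) *The sets $\{I\le\lambda\}$ are compact. As $T\to\infty$, the probability $P(W/\kappa(T)\in G)$ is at most $T^{-\inf_GI+o(1)}$ for closed $G\subset E_R$, and at least $T^{-\inf_GI-o(1)}$ for open $G$.*

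(b) (Cameron–Martin) *If $I(g)<\infty$, the law of $W+g$ has density $\exp(\int g'\,dW-I(g)/2)$ with respect to that of $W$. In particular, $P(W-g\in G)\ge e^{-I(g)/2}P(W\in G)$ for symmetric Borel sets $G$.*

**Lemma 6.2.** *Under (P1)–(P3), there are $\delta,A'>0$ with the following properties. For large $T$, all $x,x'\in Q_0$ and every $1$-Lipschitz $\chi:E_T\to[0,1]$:*

(a) $|E\chi(\xi_T(x))-E\chi(W)|\le e^{-\delta T}$.

(b) $|\operatorname{Cov}(\chi(\xi_T(x)),\chi(\xi_T(x')))|\le e^{-\delta T}$ *whenever $|x-x'|\ge e^{-\nu T/2}$.*

*Moreover, almost surely:*

(c) *For large $T$, $\|\xi_T(x)-\xi_T(x')\|_\infty\le1$ whenever $|x-x'|\le e^{-A'T}$.*

*Proof.* Part (c) follows from (P3).

For (a) and (b), recall that a sum of independent centred vectors $U_i\in\mathbb R^2$ is within $L^1$-Wasserstein distance $C(\sum E|U_i|^3)^{1/3}$ of the Gaussian law with the same covariance. Indeed, smooth a Lipschitz test function at scale $\varepsilon$ and use Lindeberg's replacement. The error is at most $C\varepsilon+C\varepsilon^{-2}\sum E|U_i|^3$, and one optimizes in $\varepsilon$.

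Let $|x-x'|\ge e^{-\nu T/2}$ and $M=\lceil e^{\gamma T/6}\rceil$. Starting from $\ln\lfloor e^T\rfloor$, cover $[T,2T]$ by at most $3M$ consecutive intervals of length at most $T/M$, whose endpoints are logarithms of integers.

The increments of $(S_x,S_{x'})$ over these intervals are independent. By (P1) and (P2), the increment over an interval of length $\Delta$ has covariance $\Delta I_2+O(e^{-\gamma T})$. Its summands have total third absolute moment $O(e^{-\gamma T})$. It can therefore be coupled with an $N(0,\Delta I_2)$ vector with mean error at most $Ce^{-\gamma T/3}$.

Make these couplings independently and fill in Brownian bridges. This produces two independent Brownian motions $W,W'$. Within the intervals, Doob's inequality in $L^4$ bounds the oscillations of both pairs of processes. Hence
$$E\big\|(\xi_T(x),\xi_T(x'))-(W,W')\big\|_\infty\le CMe^{-\gamma T/3}+C\big(T^2/M+e^{-\gamma T}\big)^{1/4}.$$
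The right side is exponentially small in $T$, which gives (b). The same argument with one coordinate gives (a). ∎

**Lemma 6.3.** *Let $u\in L^2(\mathbb R)$ have compact support, and let $\varepsilon>0$. As $T\to\infty$:*

(a) $P(W\in F_T(N_u,\varepsilon))\ge e^{-o(T)}$.

(b) $P(W\in F_T(L^\circ,\varepsilon))\to1$.

(c) $P(W\in F_T(L^\circ\vee N_u,\varepsilon))\ge T^{-(\|u\|_2^2-1)_+-o(1)}$.

*Proof.* Translate $u$ so that its support lies in $[0,R]$. Put $g(t)=\int_{-\infty}^tu$ and $\kappa=\kappa(T)$.

(a) Let $G$ be the symmetric set of paths whose oscillation on each interval $[j,j+1]\cap[0,T]$ is at most $\sqrt\kappa$. By independence of increments, $P(W\in G)=e^{-o(T)}$. By (4.4), $\kappa g+G\subset F_T(N_u,\varepsilon)$ for large $T$. Apply Theorem 6.1(b).

(b) For fixed $\ell$, $N[W](\ell)/\kappa\to L^\circ(\ell)$ in probability. The upper bound is the law of the iterated logarithm, after a time change. For the lower bound, fix $v>0$ and consider the variables
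$$Z_\ell[W]((j+1)v)-e^{-b(\ell)v}Z_\ell[W](jv),\qquad0\le j<\lfloor T/v\rfloor.$$
They are independent centred Gaussians with variance $L^\circ(\ell)^2(1-e^{-2b(\ell)v})$. Take their maximum, and then let $v\to\infty$.

Lemma 4.1(i) makes the convergence uniform in $\ell$. Also, (4.4) gives, for each $H>0$,
$$\sup_{t\ge0}E\sup_\ell\ \sup_{t\le s\le t+H}|Z_\ell[W](s)|<\infty,\tag{6.1}$$
which handles the endpoint condition.

(c) Let $n=\lfloor T/(2R)\rfloor$. For $0\le j<n$, let $P_j$ be the law of $W+\kappa g(\cdot-jR)$. Choose $H$ such that $|Z_\ell u(t)|\le\varepsilon/3$ for all $\ell$ and all $t\ge H$.

Outside $[jR,jR+H]$, the drift contributes at most $\varepsilon\kappa/3$ to each $Z_\ell$. Inside this interval, by (6.1), the Brownian part contributes at most $\varepsilon\kappa/3$ with probability tending to $1$. For real numbers $v,v'$,
$$\big||v+v'|-\max(|v|,|v'|)\big|\le\min(|v|,|v'|).$$
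Together with (b), this shows that $F=F_T(L^\circ\vee N_u,\varepsilon)$ satisfies $P_j(F)\to1$, uniformly in $j$.

Let $\Gamma_j$ be the density of $P_j$ with respect to Wiener measure. Put $\bar P=n^{-1}\sum_jP_j$ and $\bar\Gamma=n^{-1}\sum_j\Gamma_j$. Under $P_j$, the variable $\ln\Gamma_j$ is Gaussian with mean $\|u\|_2^2\ln T$ and variance $2\|u\|_2^2\ln T$. Each other $\Gamma_{j'}$ has mean $1$ under $P_j$, because the translates of $u$ do not overlap.

Fix $\eta>0$ and put $B_T=T^{(\|u\|_2^2-1)_++\eta}$. The preceding facts give $\bar P(\bar\Gamma\le B_T)\to1$. Therefore
$$P(W\in F)=\int_F\frac{d\bar P}{\bar\Gamma}\ge\frac{\bar P(F\cap\{\bar\Gamma\le B_T\})}{B_T}=\frac{1-o(1)}{B_T}.$$
Since $\eta$ is arbitrary, (c) follows. ∎
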